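# Does PGD Adversarial Training Remove Adversarial Examples or Hide Them?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence in adversarial training with projected gradient descent (PGD) rests on a conjecture of Madry et al.: a network trained to resist PGD also resists every other attack that uses only input gradients. Networks that fool PGD are easy to build by hand, but whether PGD training itself provably produces them has remained open. We prove that it does, for two-layer convolutional ReLU networks on a signal-plus-noise distribution. For any number of attack steps, and even with superpolynomially many restarts, training raises the accuracy against PGD from nearly 0 to nearly 1. Throughout, an attack that evaluates a single gradient fools the network on nearly every input. The cause is that the learned biases silence the filters at PGD's random starting points and then stop growing relative to the weights. We also prove that the same training yields a truly robust network once the ReLU derivative in the attack is replaced by any positive function.

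## 1 Introduction

Adversarial training fits a network to perturbed inputs that are chosen to maximize its loss (Goodfellow et al., 2015; Madry et al., 2018). The maximization is nonconcave, so in practice it is replaced by a gradient-based attack. The network can then lower its training loss in two ways. It can become robust, or it can make its gradients useless to the attack. The second outcome is called *gradient masking*, and it is a well-documented failure of single-step attacks.

Multi-step PGD with random restarts is widely believed to avoid this failure. Madry et al. (2018, Section 3.2) observed that $10^5$ restarts end at nearly the same loss, and proposed PGD as a universal first-order adversary: "As long as the adversary only uses gradients of the loss function with respect to the input, we conjecture that it will not find significantly better local maxima than PGD." Athalye et al. (2018) broke many defenses that relied on masking, but not PGD training.

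The conjecture has content only for networks that training actually produces, and existing analyses of training do not decide it. Gao et al. (2019) show that wide networks reach a small loss against the attack used in training, which leaves other attacks uncontrolled. Allen-Zhu and Li (2021) and Li and Li (2025) prove that, on structured data, training against a gradient attack does give true robustness. To our knowledge, no published analysis proves that multi-step PGD training learns to mask its gradients.

We give such an analysis. An input consists of $P$ patches in $\mathbb R^d$, one of which carries the label, and perturbations have $\ell_\infty$ norm at most $\varepsilon$.

**Theorem 1.1 (Informal version of Theorems 3.2 and 4.1).** *Train a two-layer convolutional ReLU network from small Gaussian weights and zero biases, with a short clean warm-up. Under Condition 3.1, the following hold with high probability.*

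1. ***PGD training** drives the error against PGD from nearly $1$ to nearly $0$. At every iteration, a one-gradient attack of radius $\tilde O(1/d+1/P)\le\varepsilon$ causes error nearly $1$.*
2. ***Surrogate-gradient training** reaches error nearly $0$ against all perturbations of radius $\varepsilon$.*

The paper makes three contributions.

- We give an unconditional counterexample to the first-order universality of PGD on PGD-trained networks. It holds for every number of attack steps, and the width, the number of restarts and the training time may be as large as $\exp(\Omega(d^{1/4}))$.
- We identify the mechanism. Training raises each filter's threshold just above the level at which the attack first probes it. As a result, all restarts agree on a small loss while the true robust loss grows.
- We prove that the failure is due to the attack alone. A cheaper one-step attack with a modified backward pass makes the same network robust.

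**Notation.** We write $[z]_+=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. The sign function acts coordinatewise, with $\operatorname{sign}(0)=0$, and $\Pi$ clips each coordinate to $[-\varepsilon,\varepsilon]$. The symbols $O,\Omega$ hide absolute constants, and a tilde also hides logarithmic factors.

## 2 Preliminaries

### 2.1 Data Distribution

We use a patch model of the kind studied by Cao et al. (2022), Kou et al. (2023) and Chen et al. (2023), with independent noise in every patch.

**Definition 2.1.** Fix $\mu\in\{\pm1\}^d$. An example $(x,y)$ with $x=(x^{(1)},\dots,x^{(P)})\in(\mathbb R^d)^P$ is drawn as follows.

1. The label $y$ is uniform on $\{\pm1\}$.
2. The noise vectors $\xi^{(1)},\dots,\xi^{(P)}\sim\mathcal N(0,\sigma^2I_d)$ are independent.
3. One uniformly chosen *signal patch* equals $y\mu+\xi^{(p)}$. Every other patch is a *background patch* and equals $\xi^{(p)}$.

### 2.2 Neural Network and Training Loss

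The network has $m$ filters of each class $j\in\{\pm1\}$:
$$
f(x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m\sum_{p=1}^P j\,\big[\langle w_{j,r},x^{(p)}\rangle+b_{j,r}\big]_+ .
$$
Weights and biases are both trained. A filter is *active* on a patch if its pre-activation is positive. The ReLU derivative is $1$ in that case and $0$ otherwise. The loss on $(x,y)$ is $\ell(yf(x))$, where $\ell(z)=\log(1+e^{-z})$.

### 2.3 Attacks and Training Algorithm

**PGD.** A run draws $\delta_0$ uniformly from $[-\varepsilon,\varepsilon]^{Pd}$ and iterates
$$
\delta_k=\Pi\big(\delta_{k-1}+\alpha_k\operatorname{sign}\nabla_x\ell(yf(x+\delta_{k-1}))\big),\qquad k\in[K].
$$
The number $K\ge1$ and the steps $\alpha_k>0$ are arbitrary, subject to $\sum_k\alpha_k\ge\varepsilon$. The attack makes at most $R$ independent runs and returns the endpoint with the largest loss.

At test time we allow a larger class, adapted from the zero-respecting algorithms of Carmon et al. (2020).

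**Definition 2.2.** An attack is *zero-respecting* if it makes at most $R$ runs, each starting from $\delta_0=0$ or from a uniform $\delta_0$, and its iterates satisfy $\|\delta_k\|_\infty\le\varepsilon$ and
$$
\delta_k^{(p)}=\delta_0^{(p)}\quad\text{whenever}\quad\nabla_{x^{(p)}}f(x+\delta_i)=0\ \text{ for all } i<k.
$$

This class contains PGD with any number of steps, any step-size rule, momentum or coordinatewise preconditioning, applied to any loss of the network output.

**Pooled-gradient attack.** This attack computes one gradient, at the clean input, and applies the same perturbation to every patch:
$$
\delta^{(p)}=\rho\operatorname{sign}\Big(\sum_{q=1}^P\nabla_{x^{(q)}}\ell(yf(x))\Big),\qquad p\in[P]. \tag{2.1}
$$
It is a first-order adversary in the sense of Madry et al. (2018).

**Adversarial training.** We initialize $w_{j,r}\sim\mathcal N(0,\sigma_0^2I_d)$ independently and set $b_{j,r}=0$. Iteration $t=0,\dots,T-1$ has three steps.

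1. Draw $B$ fresh examples, $B/2$ with each label.
2. If $t\ge T_0$, perturb each example with the training attack. The first $T_0$ iterations are a clean warm-up.
3. Take a gradient step of size $\eta$ on the average loss, holding the perturbations fixed.

We write $f_t$ for the network after $t$ iterations.

## 3 Result for PGD Training

Let $\beta\in(0,1)$ be a failure probability and let $L=\log(dPmBRT/\beta)$.

**Condition 3.1.** For a large enough absolute constant $C$:

1. The radius and noise level satisfy $CL/d\le\varepsilon\le\sigma\le 1/(CL\sqrt d)$.
2. The number of patches satisfies $P\ge C/\varepsilon$.
3. The initialization scale satisfies $0<\sigma_0\le1/(CP^3d^3)$.
4. The learning rate satisfies $\eta\le m\sigma_0/(CP^2d^2)$.
5. The warm-up length satisfies $\Lambda:=\eta T_0/(4m)\in[\sigma_0\sqrt d,\,2\sigma_0\sqrt d]$, and $T\ge3T_0$.

The perturbation is thus no larger than the pixel noise, and the warm-up ends while the network output is still small. Width $m=1$ and batch size $B=2$ are allowed. For $\varepsilon=\sigma=d^{-3/4}$ and $P=d$, the first two items require only $L\le d^{1/4}/C$.

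**Theorem 3.2 (PGD training masks gradients).** *Assume Condition 3.1 and train with PGD. There is a radius $\rho_*=O(L/d+1/P)$, with $\rho_*\le\varepsilon$, such that the following holds with probability at least $1-\beta$ over training. For each $t$ in the stated range, each claim has probability at least $1-\beta$ over a test example and the random starts.*

1. *At $t=T_0$, PGD finds a misclassified point.*
2. *For $3T_0\le t\le T$, the clean input and every point visited by a zero-respecting attack are classified correctly. The loss at each such point is at most $20m/(\eta dt)$, and it is within a factor $2$ of the clean loss.*
3. *For $T_0\le t\le T$ and every $\rho\in[\rho_*,\varepsilon]$, the pooled-gradient attack finds a misclassified point. If $t\ge3T_0$, the loss at that point is at least $\frac{\rho P}{200}\log\frac{\eta dt}{12m}$.*

The first two claims show that the mask is learned: PGD breaks the network before adversarial training and fails afterwards. The second claim also shows that the losses of all restarts concentrate, which was the main evidence for the conjecture. By the third claim, one gradient suffices to find a point whose loss grows like $\log t$, while the PGD loss decays like $1/t$.

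The radius $\rho_*$ does not depend on the training radius. For example, if $P=d$, $\varepsilon=\tilde\Theta(d^{-1/2})$ and the other parameters are polynomial in $d$, then a network that appears robust at radius $\varepsilon$ is broken at radius $\tilde O(\varepsilon^2)$.

### 3.1 Analysis of PGD Training

Call $\bar z=\langle\mu,z\rangle/d$ the *level* of a patch $z$. For a filter $(j,r)$, with its indices suppressed, define
$$
v=jw,\qquad u=\bar v,\qquad v^\perp=v-u\mu,\qquad \theta=-\frac{b}{du}.
$$
Its pre-activation is then
$$
\langle w,z\rangle+b=du\,(j\bar z-\theta)+j\langle v^\perp,z\rangle. \tag{3.1}
$$
We show that $v$ stays close to a positive multiple of $\mu$. The filter therefore fires roughly when $j\bar z$ exceeds its *threshold* $\theta$. Let $\Theta=\min_{j,r}\theta_{j,r}$.

A worst-case perturbation shifts the level of every background patch by $\varepsilon$. A uniform start shifts it by only $\tilde O(\varepsilon/\sqrt d)$. If the thresholds lie between these two scales, PGD sees a zero gradient on most background patches and never moves them. We must show that training brings the thresholds into this window and keeps them there.

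The analysis covers two training attacks at once. The *probe point* of a background patch $\xi$ is $-ya\mu+\omega$, where
$$
(a,\omega)=\begin{cases}(0,\ \xi+U)&\text{for PGD, where $U$ is the start on this patch},\\(\varepsilon,\ \xi)&\text{for the attack of Section 4.}\end{cases}
$$
The expected number of probe points that exceed a threshold $\theta$ is
$$
n(\theta)=(P-1)\,\mathbb P(a+\bar\omega>\theta).
$$

**Lemma 3.3 (Informal version of Lemma B.2).** *After the attack, filters of class $y$ are active only on the signal patch. Filters of class $-y$ are active only on $O(n(\Theta)+L)$ background patches. Those with nearly minimal threshold are active on at least $n(\Theta)/4-O(L)$ of them.*

Thus the signal patch raises the biases of the correct class, and each background activation lowers a bias of the wrong class. When $n(\Theta)$ exceeds a level $N$ of order $L+ad$, the second effect dominates for the lowest thresholds, and $\Theta$ rises.

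This barrier also bounds the thresholds from above. Once $n(\Theta)=O(N)$, a bias is lowered only $O(N)$ times for each signal update. Each signal update adds $d$ times as much to $du$, so no threshold exceeds $O(N/d)$.

**Proposition 3.4 (Informal version of Proposition B.3).** *From iteration $3T_0$ on, $n(\Theta)=O(L+ad)$ and every threshold is $O(L/d+a)$.*

For PGD we have $a=0$. The attack then moves only $O(L)$ background patches, although a perturbation of size $O(L/d)$ activates all of them.

## 4 Result for Surrogate-Gradient Training

Let $\psi:\mathbb R\to(0,\infty)$ be any function, such as a constant or a sigmoid. The *surrogate-gradient attack* takes one signed step from the clean input, using $\psi$ in place of the ReLU derivative:
$$
\delta^{(p)}=-y\varepsilon\operatorname{sign}\Big(\sum_{j,r}\psi\big(\langle w_{j,r},x^{(p)}\rangle+b_{j,r}\big)\,jw_{j,r}\Big).
$$
The network and the parameter update are unchanged.

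**Theorem 4.1 (Surrogate gradients give true robustness).** *Assume Condition 3.1 and train with the surrogate-gradient attack. With probability at least $1-\beta$ over training, the following holds for every $3T_0\le t\le T$. With probability at least $1-\beta$ over a test example,*
$$
\min_{\|\delta\|_\infty\le\varepsilon}yf_t(x+\delta)>0
\qquad\text{and}\qquad
\max_{\|\delta\|_\infty\le\varepsilon}\ell\big(yf_t(x+\delta)\big)\le\frac{20m}{\eta dt}.
$$

The data, architecture and optimizer are those of Theorem 3.2. The only difference is that this attack probes each patch at level $a=\varepsilon$, so the same barrier holds the thresholds above $\varepsilon$.

## 5 Related Work

**Gradient masking.** The collapse of single-step training has been studied by Wong et al. (2020), Andriushchenko and Flammarion (2020) and Ortiz-Jimenez et al. (2023), who treat multi-step PGD as the reliable baseline. There is also empirical evidence that PGD can overestimate robustness (Gowal et al., 2019; Croce et al., 2020). Closest to our mechanism, Madry et al. (2018) found thresholding filters in their MNIST model, and Tramèr and Boneh (2019) linked such filters to the masking of $\ell_1$ and $\ell_2$ attacks. We prove that masking arises from training, in the norm and at the radius used for training.

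**Modified gradients.** Changing the backward pass is an established idea (Athalye et al., 2018; Guo et al., 2020), and Xie et al. (2020) found that it improves adversarial training. Theorem 4.1 gives a setting in which this improvement is provable. Averaging gradients over positions, as in (2.1), resembles the translation-invariant attack of Dong et al. (2019).

**Theory of adversarial training.** The guarantee of Gao et al. (2019) concerns the loss under the training attack. Theorem 3.2 shows that a guarantee of this type can coexist with nearly zero robust accuracy. In the positive results of Allen-Zhu and Li (2021) and Li and Li (2025), biases follow a prescribed schedule or are absent. Here they are trained, and they create the mask.

**Training dynamics of convolutional networks.** Our proof uses the signal-noise viewpoint of Cao et al. (2022) and Kou et al. (2023), and the balancing of loss derivatives from Chatterji and Long (2021) and Frei et al. (2022). Chen et al. (2023, Lemma 4.3) show that the weight perturbation of sharpness-aware minimization switches off correct-class filters on noise patches. Lemma B.2(c) is an input-space counterpart of that argument.

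## 6 Conclusion

PGD training can produce a network that resists all zero-respecting attacks and yet fails against a single pooled gradient. The first-order universality of PGD is therefore false as a general principle, even for PGD-trained networks. In our model more steps and restarts do not help, while a change to the backward pass does.

The proof uses exact ReLUs, a fixed second layer, fresh samples and a short warm-up, and it makes no claim about particular benchmark models. Removing the warm-up and treating deeper networks remain open.

## Appendix A. Preliminary Lemmas

Two absolute constants $C_0,C_1\ge2$ are fixed in the proof of Proposition B.3, and $C$ is then taken large in terms of both. In Appendices A and B, the constants in $O(\cdot)$ do not depend on $C_0$, $C_1$ or $C$. Set
$$
\nu=\frac1{CL},\qquad \Delta=\frac{\sigma}{10\sqrt{dL}},\qquad N=C_0(L+ad),
$$
and let $\kappa$ be a large absolute multiple of $\sigma\sqrt L$.

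Condition 3.1 gives $\varepsilon d\ge CL$, $d\ge C^4L^4$ and $\sigma^2d\le(CL)^{-2}$. Hence $N\le2C_0\varepsilon d$, and
$$
\sqrt{L/d}+\kappa N=O(C_0/C)\,\nu,\qquad d^{-3/2}\le\Delta\le\frac1{8d}. \tag{A.1}
$$
Since $1/d\le\varepsilon\le\kappa$, the first bound also applies to $\varepsilon N$ and $N/d$. In particular, $C_1N\le1/\varepsilon\le P/C$.

Each concentration bound below fails with probability at most $e^{-10L}$, conditionally on the past. A training run, or the evaluation of one test example, uses $O(dPmBRT)=O(\beta e^L)$ such bounds. They therefore hold together with probability at least $1-\beta$. This is the meaning of "with high probability" below.

**Definition A.1.** A network is *regular* with amplitudes $A_{+1},A_{-1}>0$ if, for all $j$ and $r$:

- **(R1)** $\|v_{j,r}-A_j\mu\|_\infty\le\nu A_j$;
- **(R2)** $-2/d\le\theta_{j,r}\le C_1N/d$;
- **(R3)** $A_j\le25A_{-j}$, $\ d|A_{+1}-A_{-1}|\le2$, and $dA_j\le2L$.

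By (R1), each filter has $\operatorname{sign}(v)=\mu$, $\|v\|_1=du$, $|u-A_j|\le\nu A_j$ and $\|v^\perp\|_\infty\le3\nu u$. This gives a monotonicity property:

**(M)** Moving any coordinate of a patch in the direction of the corresponding coordinate of $-y\mu$ lowers all pre-activations of class $y$ on that patch and raises all those of class $-y$.

**Lemma A.2.** *Fix a regular network, and draw an example and the starts independently of it. With high probability, the following hold for every patch, run and filter:*
$$
\|\xi\|_\infty\le\kappa-\varepsilon,\qquad |\bar\xi|,\,|\bar\omega|\le\frac1{8d},\qquad |\langle v^\perp,\xi\rangle|,\,|\langle v^\perp,\omega\rangle|\le du\Delta, \tag{A.2}
$$
$$
|\langle v,\xi\rangle|\le u/4,\qquad y\,\langle v,\Pi(U-y\varepsilon\mu)\rangle\le-du\varepsilon/3. \tag{A.3}
$$

*Proof.* Since $\varepsilon\le\sigma$, both $\xi$ and $\omega$ have independent centered coordinates with sub-Gaussian norm $O(\sigma)$. Hence $\|\xi\|_\infty=O(\sigma\sqrt L)$, and the levels are $O(\sigma\sqrt{L/d})=O(1/(Cd))$. The inner products with $v^\perp$ are
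$$
O(\sigma\sqrt L\,\|v^\perp\|_2)=O(\nu L)\,du\Delta=O(1/C)\,du\Delta.
$$
This proves (A.2), and the first part of (A.3) follows because $\Delta\le1/(8d)$.

The variables $y\mu_k\Pi(U-y\varepsilon\mu)_k$ are independent, lie in $[-\varepsilon,0]$ and have mean $-3\varepsilon/4$. By Hoeffding's inequality, their sum is at most $-d\varepsilon/2$, except with probability $e^{-d/8}$. The second part of (A.3) follows because $\mu_kv_k\ge2u/3$ for every $k$. ∎

**Lemma A.3.** *For every $\theta$, we have $n(\theta-2\Delta)\le2n(\theta)+1$. Moreover, there is a unique $\theta_*$ with $n(\theta_*)=N$, and $\theta_*\le a+1/d$.*

*Proof.* Write $\bar\omega=\sigma Z/\sqrt d+W$, where $Z$ is standard normal and independent of $W$. Let $s=2\Delta\sqrt d/\sigma=1/(5\sqrt L)$. The normal density satisfies $\varphi(z-s)\le e^{zs}\varphi(z)\le2\varphi(z)$ for $z\le(\log2)/s$. Integrating, we get for every $z$
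$$
\mathbb P(Z>z-s)\le2\,\mathbb P(Z>z)+\mathbb P(Z>3\sqrt L)\le2\,\mathbb P(Z>z)+1/P.
$$
Conditioning on $W$ gives the first claim.

The function $n$ is continuous and decreases strictly from $P-1>N$ to $0$, so $\theta_*$ exists and is unique. The tail bound for $\bar\omega$ gives $n(a+1/d)\le Pe^{-10L}<N$. ∎

## Appendix B. Proofs for the Training Dynamics

Let $z_i$ be the input used for example $i$ of the current batch, after any perturbation, and let $g_i=|\ell'(y_if(z_i))|\in(0,1)$. For a filter of class $j$, let $\chi_{i,p}$ indicate that it is active on $z_i^{(p)}$. With a superscript $+$ for the next iterate, the update is
$$
v^+-v=\frac{\eta}{Bm}\sum_{i,p}g_i\,y_i\,\chi_{i,p}\,z_i^{(p)},\qquad
b^+-b=\frac{\eta}{Bm}\sum_{i,p}g_i\,jy_i\,\chi_{i,p}. \tag{B.1}
$$

### B.1 Warm-up Stage

**Lemma B.1.** *With high probability, every filter satisfies*
$$
\|v^{(T_0)}-\Lambda\mu\|_\infty+|b^{(T_0)}-\Lambda|=O\big(\Lambda\sqrt{L/d}\big).
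$$

*Proof.* Let $\gamma=\eta/(4m)$, so that $\Lambda=\gamma T_0$. Let $\lambda$ be a large absolute multiple of $\sigma_0\sqrt{L/d}$. With high probability,
$$
\|v^{(0)}\|_\infty=O(\sigma_0\sqrt L),\qquad \tfrac12\sigma_0\sqrt d\le\|v^{(0)}\|_2\le2\sigma_0\sqrt d,\qquad |u^{(0)}|\le\lambda/8,
$$
and all training inputs have entries in $[-2,2]$.

*Reduction to the mean update.* By (B.1), all parameters are $O(P\Lambda)$ during the warm-up. Hence $|f(z_i)|$ and $|g_i-\frac12|$ are $O(P^2d\Lambda)$. Replacing $g_i$ by $\frac12$ in the increments, while keeping the actual indicators, changes each cumulative coordinate by $O(P^3d\Lambda^2)$.

The modified increments have conditional sub-Gaussian norm $O(P\gamma)$ in each coordinate. By the sub-Gaussian Azuma inequality, replacing them by their conditional means costs a further $O(P\gamma\sqrt{T_0L})$ at every time. By items 3–5 of Condition 3.1, the two errors sum to at most $\sigma_0/\sqrt d\le\lambda/8$.

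*The mean update.* Background patches contribute zero, because their law does not depend on the label and the batch is balanced. By symmetry of the noise, write the signal patch as $y(\mu+\xi)$, and set $X=\langle v,\mu+\xi\rangle$. The mean increments of $v$ and $b$ are
$$
\gamma\,\mathbb E\big[(\mathbf 1\{X>-b\}+\mathbf 1\{X<b\})(\mu+\xi)\big]
\quad\text{and}\quad
\gamma\big(\mathbb P(X>-b)-\mathbb P(X<b)\big).
$$
Let $q_t=\mathbb P(|X|\le|b|)$ at time $t$. The two indicators sum to one when $|X|>|b|$. By Cauchy–Schwarz, the first mean is therefore within $2\gamma\sqrt{q_t}$ of $\gamma\mu$ in every coordinate. The second has absolute value at most $\gamma$.

*Bounding $q_t$.* We show by induction that $q_t\le1/64$. If this holds before time $t$, then
$$
\|v^{(t)}-v^{(0)}-\gamma t\mu\|_\infty\le\gamma t/4+\lambda/8,\qquad |b^{(t)}|\le\gamma t+\lambda/8.
$$

- Suppose $\gamma t\le\lambda$. Then $\|v^{(t)}\|_2\ge\sigma_0\sqrt d/4$ and $|b^{(t)}|\le2\lambda$. Since $X$ is Gaussian with standard deviation $\sigma\|v^{(t)}\|_2$, we get $q_t=O(\sqrt L/(\sigma d))=O(1/C)$.
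- Suppose $\gamma t>\lambda$. Then $u^{(t)}\ge\gamma t/2$, $|b^{(t)}|\le2\gamma t$ and $\|v^{(t)}\|_2=O(d\gamma t)$. So $X$ has mean at least $d\gamma t/2$ and standard deviation $O(\sigma d\gamma t)$. Hence $q_t\le\mathbb P(X\le|b|)\le e^{-\Omega(1/\sigma^2)}\le e^{-10L}$.

This completes the induction. In the second case the mean increments equal $\gamma\mu$ and $\gamma$ up to $O(\gamma e^{-5L})$. The steps in the first case contribute $O(\lambda)$ in total, since $\gamma\le\lambda$. The total deviation from $(\Lambda\mu,\Lambda)$ is thus
$$
O(\sigma_0\sqrt L+\lambda+\Lambda e^{-5L})=O\big(\Lambda\sqrt{L/d}\big).\qquad∎
$$

### B.2 Activation Pattern Analysis

**Lemma B.2.** *Fix a regular network and apply either training attack to a fresh example with label $y$. With high probability, the following hold in every run.*

*(a) For every $\|\delta\|_\infty\le\varepsilon$, the filters active on the signal patch of $x+\delta$ are exactly those of class $y$. If at most $M$ background patches of $x+\delta$ activate a filter, then*
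$$
yf(x+\delta)=dA_y\big(1+O(\nu)+O(\varepsilon M)\big). \tag{B.2}
$$

*(b) At most $O(n(\Theta)+L)$ background patches activate a filter at their probe points. The other background patches activate no filter at the endpoint.*

*(c) At the endpoint, no filter of class $y$ is active on a background patch.*

*(d) At the endpoint, each filter of class $-y$ with $\theta\le\Theta+\Delta$ is active on at least $n(\Theta)/4-O(L)$ background patches.*

*Proof.* We work on the event of Lemma A.2.

(a) The perturbed signal patch is within $\kappa$ of $y\mu$ in every coordinate. By (R2) and (A.1), a filter of class $j$ has pre-activation
$$
du\,(jy-\theta+O(\kappa))=jy\,dA_j(1+O(\nu))
$$
on it. On a background patch, (A.3) and $b\le2u$ bound the pre-activation by $\varepsilon du+u/4+2u\le2\varepsilon dA_j$. Summing over patches and using $A_{-y}\le25A_y$ gives (B.2).

For the remaining parts we first describe the attacks. Every filter has $\operatorname{sign}(v)=\mu$, so the surrogate attack returns $-y\varepsilon\mu$ on every patch. On a background patch, its endpoint is the probe point.

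For PGD, $\nabla_{x^{(p)}}f$ is $1/m$ times the sum of $v$ over the filters active on patch $p$. The signed loss gradient on that patch is therefore $-y\mu$ if some filter is active there, and $0$ otherwise. Thus a patch with no active filter at the start never moves, and every move is of the kind described in (M).

(b) By (3.1) and (A.2), a filter of class $j$ can be active at a probe point only if $a+j\bar\omega>\Theta-\Delta$. For each $j$, the number of such patches is binomial with mean $n(\Theta-\Delta)\le2n(\Theta)+1$, by symmetry of $\bar\omega$ and Lemma A.3. A Chernoff bound gives the count. The remaining patches end at their probe points.

(c) For the surrogate attack, the pre-activation is at most $-\varepsilon du+u/4+2u<0$.

For PGD, suppose a filter of class $y$ is active on a background patch at the endpoint. By (M) it was active throughout the run, so the patch moved at every step. The final perturbation is then $\Pi(U-y\mu\sum_k\alpha_k)$. Since $\sum_k\alpha_k\ge\varepsilon$, (M) implies that the filter is also active at $\xi+\Pi(U-y\varepsilon\mu)$. By (A.3), its pre-activation there is at most $-du\varepsilon/3+u/4+2u<0$, a contradiction.

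(d) By (3.1) and (A.2), such a filter is active at every probe point with $a-y\bar\omega>\Theta+2\Delta$. By (M) it stays active until the endpoint. The number of these patches is binomial with mean $n(\Theta+2\Delta)\ge(n(\Theta)-1)/2$. By a Chernoff bound, it is at least half its mean minus $O(L)$. ∎

### B.3 Adversarial Stage

For $t\ge T_0$, let $M_{i,j,r}$ be the number of background patches of $z_i$ on which filter $(j,r)$ is active. Define
$$
G_j^{(t)}=\frac{\eta}{Bm}\sum_{i:\,y_i=j}g_i,\qquad
h_{j,r}^{(t)}=\frac{\eta}{Bm}\sum_{i:\,y_i=-j}g_iM_{i,j,r},\qquad
A_j^{(t)}=\Lambda+\sum_{s=T_0}^{t-1}G_j^{(s)}.
$$
Write $G=G_{+1}+G_{-1}$, $A=A_{+1}+A_{-1}$ and $n_t=n(\Theta^{(t)})$.

**Proposition B.3.** *For either training attack, with high probability, $f_t$ is regular with amplitudes $A_j^{(t)}$ for all $T_0\le t\le T$. Moreover, for $3T_0\le t\le T$,*
$$
n_t\le3N\qquad\text{and}\qquad \exp\big(dA_j^{(t)}\big)\ge\frac{\eta dt}{12m}.
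$$

*Proof.* Let $T_1$ be the first $t\ge T_0$ with $\Theta^{(t)}\ge\theta_*$, or $\infty$ if there is none. We prove the following statements by induction on $t$.

- **(I1)** The network $f_t$ is regular with amplitudes $A_j^{(t)}$.
- **(I2)** If $t\le T_1$, then $A^{(t)}\le2\sqrt e\,\Lambda$.
- **(I3)** If $t\ge T_1$, then $\Theta^{(t)}\ge\theta_*-\Delta$, and hence $n_t\le3N$ by Lemma A.3.

They hold at $T_0$ by Lemma B.1 and (A.1). Suppose they hold up to time $t$. Each batch is independent of the current network, so Lemma B.2 applies at all times $s\in[T_0,t]$.

**Step 1: the two classes stay balanced.** We apply (B.2) at time $s$. If $s<T_1$, take $M=P$ and use (I2), which gives an error of $O(Pd\Lambda)=O(1/C)$. If $s\ge T_1$, take $M=O(N)$ by (I3), which gives an error of $O(\nu L)=O(1/C)$. In both cases,
$$
|y_if_s(z_i)-dA_{y_i}^{(s)}|\le\tfrac12. \tag{B.3}
$$
By (R3), any two margins in the batch differ by at most $3$. Since $\log|\ell'|$ is $1$-Lipschitz and $e^3<25$, we get $G_j^{(s)}\le25G_{-j}^{(s)}$. Summing over $s$ gives $A_j^{(t+1)}\le25A_{-j}^{(t+1)}$.

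One step increases $dA_j$ by at most $\eta d/m\le1$. If $d(A_j-A_{-j})\ge1$, then (B.3) and the monotonicity of $|\ell'|$ give $G_j\le G_{-j}$. Hence $d|A_{+1}-A_{-1}|\le2$ is preserved.

If $dA_j\ge L$, then (B.3) gives $dG_j\le e^{-L}\le1/T$. Hence $dA_j^{(t+1)}\le L+2\le2L$. This proves (R3) at time $t+1$.

**Step 2: one update of a threshold.** Fix a filter of class $j$ and a time $s\le t$. By (B.1), (A.2) and parts (a) and (c) of Lemma B.2,
$$
\|v^+-v-G_j\mu\|_\infty\le\kappa(G_j+h),\qquad b^+-b=G_j-h. \tag{B.4}
$$
Since $G_j+h\le P\eta/m\le\Lambda/C$, we have $u^+\in[A_j/2,\,2A_j]$. The identity $b=-du\theta$ gives
$$
du^+(\theta^+-\theta)=h-G_j-d\theta\,(u^+-u).
$$
By (R2) and (A.1), $d|\theta|\kappa\le1/2$. Together with (B.4), this yields
$$
\big|du^+(\theta^+-\theta)-h+(1+d\theta)G_j\big|\le\tfrac12(G_j+h). \tag{B.5}
$$
Using $d|\theta|\le P$, Condition 3.1 and $\Delta\ge d^{-3/2}$, we conclude that
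$$
|\theta^+-\theta|=O\Big(\frac{P\eta}{md\Lambda}\Big)\le\frac\Delta2. \tag{B.6}
$$

**Step 3: the barrier.** Suppose $\Theta^{(s)}\le\theta_*$, so that $n_s\ge N$. Consider a filter with $\theta\le\Theta^{(s)}+\Delta$. Lemma A.3 gives $d\theta\le ad+2$. Lemma B.2(d) and $G_{-j}\ge G/26$ give $h\ge Gn_s/104-O(L)G$. By (B.5),
$$
du^+(\theta^+-\theta)\ge\frac h2-(ad+4)G\ge\frac{Gn_s}{208}-O(L+ad)\,G\ge\frac{Gn_s}{400},
$$
where the last inequality holds when $C_0$ is large. The threshold of this filter therefore rises by at least $Gn_s/(800dA)$.

Every other filter has $\theta^+\ge\Theta^{(s)}+\Delta/2$ by (B.6). As in (B.6), we also have $Gn_s/(800dA)\le\Delta/2$. Consequently,
$$
\Theta^{(s+1)}\ge\Theta^{(s)}+\frac{G^{(s)}n_s}{800\,dA^{(s)}}\qquad\text{whenever }\Theta^{(s)}\le\theta_*. \tag{B.7}
$$
So $\Theta$ increases when it is at most $\theta_*$, and it never drops by more than $\Delta/2$ in one step. This proves (I3) at time $t+1$.

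Now sum (B.7) over $T_0\le s<t'$, where $t'=\min\{t+1,T_1\}$. If the sum is nonempty, then $\Theta^{(t')}\le\theta_*+\Delta/2$, and $\Theta^{(T_0)}\ge-2/d$. For large $C_0$ we obtain
$$
\sum_{s=T_0}^{t'-1}\frac{G^{(s)}n_s}{A^{(s)}}\le800\,(ad+4)\le\frac N2.
$$
Every term has $n_s\ge N$, so $\sum_sG^{(s)}/A^{(s)}\le1/2$. It follows that
$$
A^{(t')}=2\Lambda\prod_{s=T_0}^{t'-1}\Big(1+\frac{G^{(s)}}{A^{(s)}}\Big)\le2\sqrt e\,\Lambda,
\qquad
\sum_{s=T_0}^{t'-1}G^{(s)}n_s\le2\Lambda N. \tag{B.8}
$$
This proves (I2) at time $t+1$.

**Step 4: the filters stay aligned and the thresholds stay low.** Let $H=\sum_{s=T_0}^th^{(s)}$. Lemma B.2(b) gives $h^{(s)}=O\big(G^{(s)}(n_s+L)\big)$. We use (B.8) before $T_1$, (I3) from $T_1$ on, and $L\le N$. With Step 1, this gives
$$
H=O\big(\Lambda N+NA^{(t+1)}\big)=O\big(NA_j^{(t+1)}\big).
$$
Summing (B.4) and applying Lemma B.1 and (A.1), we get
$$
\|v^{(t+1)}-A_j^{(t+1)}\mu\|_\infty=O\big(\sqrt{L/d}+\kappa N\big)A_j^{(t+1)}\le\nu A_j^{(t+1)},
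$$
$$
b^{(t+1)}=A_j^{(t+1)}-H+O\big(\Lambda\sqrt{L/d}\big).
$$
The first line is (R1). The second gives $-2\le d\theta^{(t+1)}\le O(N)$. The implied constant does not depend on $C_1$, so (R2) holds once $C_1$ exceeds it. This closes the induction.

**Step 5: the time bounds.** For $s<T_1$, (I2) and (B.3) show that all margins are at most $1$. Hence $g_i\ge1/4$ and $G^{(s)}\ge\Lambda/T_0$. If $T_1>3T_0$, then $A^{(3T_0)}\ge4\Lambda$, contradicting (I2). So $T_1\le3T_0$, and (I3) gives the bound on $n_t$.

Finally, (B.3) gives $dG_j\ge\frac{\eta d}{8m}e^{-dA_j}$ at every step. Thus $e^{dA_j}$ grows by at least $\eta d/(8m)$ per step. The last claim follows because $t-T_0\ge2t/3$ for $t\ge3T_0$. ∎

## Appendix C. Test Error Analysis

Fix a training run for which Lemma B.1 and Proposition B.3 hold. The test example and its starts are independent of $f_t$, so Lemmas A.2 and B.2 apply to them.

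**Proof of Theorem 3.2.** Here $a=0$ and $N=C_0L$.

*Claim 1.* At time $T_0$, Lemma B.1 gives $b>0$ and $\theta\le-1/(2d)$ for every filter. By (3.1) and (A.2), every filter is then active at the start of every background patch. The filters of class $-y$ stay active by (M), so every background patch moves at every step.

By (M) and (A.3), each filter of class $-y$ ends with pre-activation at least $du\varepsilon/3-u/4\ge d\Lambda\varepsilon/4$ on every background patch. By Lemma B.2(a) and (c), the filters of class $y$ contribute at most $2d\Lambda$ in total. Therefore
$$
yf_{T_0}(x+\delta_K)\le2d\Lambda-(P-1)\,d\Lambda\varepsilon/4<0.
$$

*Claim 2.* Let $t\ge3T_0$, so that $n_t\le3N$. By Lemma B.2(b), only $O(N)$ background patches activate a filter at a uniform start. The same argument applies to the start $\delta_0=0$, because the symmetry of $U$ gives $\mathbb P(\bar\xi>\theta)\le2\,\mathbb P(\bar\xi+\bar U>\theta)$ for every $\theta$.

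The gradient of $f_t$ with respect to a patch depends only on that patch. A zero-respecting attack therefore never moves the remaining background patches. By (B.2) and (A.1), the clean input and every visited point have margin
$$
dA_y(1+O(\nu))=dA_y+O(1/C).
$$
The left side shows that the margin is positive. Since $\log\ell$ is $1$-Lipschitz, the right side shows that all these losses are within a factor $2$ of each other. By Proposition B.3, each is at most $e^{1/2-dA_y}\le20m/(\eta dt)$.

*Claim 3.* At the clean input, the signal patch activates a filter, and every filter has $\operatorname{sign}(v)=\mu$. So (2.1) equals $-y\rho\mu$ on every patch. Set
$$
\rho_*=\frac{2(C_1C_0L+2)}{d}+\frac{500}{P},
$$
which is at most $\varepsilon$ when $C$ is large, and let $\rho\in[\rho_*,\varepsilon]$.

On a background patch, (A.3) and (R2) show that each filter of class $y$ has pre-activation at most $-du\rho+u/4+2u<0$. Each filter of class $-y$ has pre-activation at least
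$$
du\rho-\frac u4-C_1Nu\ \ge\ \frac{du\rho}2\ \ge\ \frac{dA_y\rho}{100}.
$$
The signal patch contributes at most $2dA_y$ to the margin. Since $\rho P\ge500$,
$$
yf_t(x+\delta)\le2dA_y-\frac{(P-1)\rho}{100}\,dA_y\le-\frac{\rho P}{200}\,dA_y<0.
$$
The loss bound follows from $\ell(z)\ge-z$ and Proposition B.3. ∎

**Proof of Theorem 4.1.** Here $a=\varepsilon$. By (M), the minimum of $yf_t(x+\delta)$ over $\|\delta\|_\infty\le\varepsilon$ is attained when $\delta^{(p)}=-y\varepsilon\mu$ for all $p$. This is the output of the surrogate attack.

For $t\ge3T_0$, Proposition B.3 and Lemma B.2(b) show that only $O(N)$ background patches activate a filter at this point. By (B.2) and (A.1), the minimum margin is $dA_y(1+O(\nu))$. It is therefore positive and at least $dA_y-1/2$. The worst-case loss is at most $e^{1/2-dA_y}\le20m/(\eta dt)$. ∎
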